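# AVERAGED MARGINS AND A ZADOR LAW FOR INFINITE-WIDTH RELU NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The complexity of a ReLU^k variation ball in $L^2(P)$ can be bounded through the worst margin of its neurons. We ask which functional of the margins it actually equals. For every compactly supported input distribution we determine the Kolmogorov widths asymptotically, including the constant. That constant is a power of an $L^q$ average of margins, with $q=1+d/(2k+1)$, and the margins are measured against a fractional power of the density. The singular part of the distribution contributes nothing. The same functional determines the constants in the metric entropy and the minimax risk, up to dimensional factors and its own logarithm. In particular, the classical rates are attained exactly when the distribution is not singular. We then evaluate the functional for low-dimensional data with small input noise. Around a curve, tangent neurons dominate precisely when $d>2k+1$, and the dominant order of contact grows like $\sqrt d$. Among data of a given intrinsic dimension, flat data are the most sensitive to noise.

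## 1 INTRODUCTION

Infinite-width two-layer networks of bounded path norm form the class

$$\mathcal F=\overline{\mathrm{aco}}\{\phi_\theta:\theta\in\Theta\},\qquad \phi_\theta(x)=(\theta^\top\widetilde x)_+^k,\qquad \theta^\top\widetilde x=w\cdot x+b .$$

Anonymous (2026) bounds its entropy in $L^2(P)$ through the margin probabilities $P(|\theta^\top\widetilde X|\le t)$, first by their supremum over $\theta$ and then stratum by stratum. Upper bounds leave a basic question open. *Does the complexity depend on the margins at all, and if so, through which functional of them?*

We answer this at high resolution. Let $\rho$ be the density of the absolutely continuous part of $P$, and let $s=k+\frac12$. The Kolmogorov widths satisfy

$$\lim_{m\to\infty}m^{s/d}\,d_m(\mathcal F;L^2(P))=c_{d,k}\left[\int\Big(\int_{\{\theta^\top\widetilde x=0\}}\rho^{\frac d{d+2s}}\Big)^{1+\frac d{2s}}d\theta\right]^{s/d}.$$

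The inner integral is the mass per unit width of a thin slab around the activation boundary, measured with a power of the density. This changes the margin picture in two ways.

**First: margins enter through an average.** Only the $L^q$ norm of the margin matters. This norm is finite for every distribution, so the formula needs no margin hypothesis.

**Second: tangencies can dominate.** Anonymous (2026) finds that neurons tangent to a planar curve are too rare to affect the bound. Now add noise of size $\sigma$ to a curve in $\mathbb R^d$. For $d>2k+1$, tangent neurons increase the complexity by a power of $1/\sigma$.

**Contributions.**

1. **An exact law for every distribution** (Theorem 3), with two-sided entropy bounds in terms of the same functional.
2. **The cost of input noise** (Proposition 6, Theorem 7), with its exact order for nondegenerate curves in every dimension.
3. **Sharpness and learning rates** (Corollaries 8 and 9), including an answer for ReLU^k features to Open Problem 18 of Anonymous (2026).

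## 2 SETUP, BACKGROUND, AND WHAT IS NEW

**Widths and entropy.** Fix integers $d\ge2$ and $k\ge1$. The distribution $P$ lives on the closed unit ball $\mathbb B\subset\mathbb R^d$, and $\Theta=S^{d-1}\times[-2,2]$. Other bounded supports reduce to this one by rescaling. Neurons whose boundary misses the convex hull of the support are polynomials there, so they do not affect the asymptotics.

Write $\mathbb D=\{\phi_\theta:\theta\in\Theta\}$ and

$$d_m(P)=\inf_{\dim V\le m}\ \sup_{\theta\in\Theta}\operatorname{dist}_{L^2(P)}(\phi_\theta,V),\qquad e_m(P)=\inf\{\varepsilon:N(\varepsilon,\mathcal F;L^2(P))\le2^{m-1}\}.$$

Thus $d_m$ is the worst error over $\mathcal F$ of the best $m$ fixed features. We use the exponents

$$s=k+\tfrac12,\qquad\gamma=\tfrac12+\tfrac sd,\qquad\tau=\tfrac d{d+2s},\qquad q=1+\tfrac d{2s},$$

which satisfy $\tau+1/q=1$, $\tau\gamma=\frac12$ and $\gamma/q=s/d$. Constants depend only on $d$ and $k$ unless stated otherwise.

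**The baseline.** The sharp orders are known for Lebesgue measure.

**Theorem 1 (Siegel & Xu, 2024).** *If $P$ is uniform on $\mathbb B$, then $d_m(P)\asymp m^{-s/d}$ and $e_m(P)\asymp m^{-\gamma}$.*

This extends to densities bounded above and below. It does not identify a limit or say how the constants depend on $P$.

| | Siegel & Xu (2024) | Anonymous (2026) | Theorem 3 |
|---|---|---|---|
| data | uniform | stratified margin law | arbitrary |
| widths | order | not treated | exact limit |
| entropy | order | upper bound | two-sided, with dependence on $P$ |
| role of margins | none | supremum on each stratum | $L^q$ average |

Table 1: Comparison with the two closest results.

### 2.1 Related work

**Variation spaces.** Bach (2017) and Parhi & Nowak (2023) give approximation and estimation rates for $\mathcal F$. Siegel (2025) proves the uniform approximation rate $m^{-\gamma}$, which yields the entropy exponent $\gamma$ for every $P$ up to logarithms. We do not claim that exponent as new. Lemma 12 borrows his combination of Taylor expansion with packing bounds for half-spaces. Yang & Shi (2026) study the effect of a convex domain's boundary on weighted variation spaces.

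**Widths and spectra.** Bounding widths below by eigenvalue tails is due to Ismagilov (1968). Wu & Long (2022) use this approach for networks on the uniformly weighted sphere, where symmetry selects the distribution of neurons. For general $P$ that distribution must be found, and the approximating space must serve every neuron at once.

**Quantization.** Zador's theorem expresses the asymptotic quantization error through a fractional power of the density (Zador, 1982; Bucklew & Wise, 1982). Our reduction to smooth densities follows its standard proof (Graf & Luschgy, 2000). Borzov (1970) showed that singular measures are similarly negligible for Sobolev classes. Zador's functional is local, whereas ours couples all points on a common hyperplane.

**Radon transforms and noisy manifolds.** Ongie et al. (2020) describe the network norm through the Radon transform of the *function*. Here the transform acts on the *data*. Jiao et al. (2023) give upper bounds for deep networks near a manifold. The local scale in our proof for curves is the one used by Arkhipov et al. (2004) for oscillatory integrals.

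## 3 AN AVERAGED MARGIN LAW

Let $\mathcal Rf(\theta)$ be the integral of $f$ over the hyperplane $H_\theta=\{w\cdot x+b=0\}$. Norms in $\theta$ refer to $d\theta=dw\,db$ on $S^{d-1}\times\mathbb R$, where $dw$ is unnormalised surface measure.

**Definition 2 (Averaged margin).** If the absolutely continuous part of $P$ has density $\rho$, set

$$G=\mathcal R[\rho^\tau],\qquad\mathcal M(P)=\|G\|_{L^q}^{\gamma}.$$

For almost every $\theta$, $G(\theta)$ is the limit of $(2t)^{-1}\int_{|\theta^\top\widetilde x|\le t}\rho^\tau$ as $t\downarrow0$. Since $\int G\,d\theta=|S^{d-1}|\int\rho^\tau$, we have $\mathcal M(P)=0$ exactly when $P$ is singular.

**Theorem 3 (Zador law for ReLU^k networks).** *For every probability measure $P$ on $\mathbb B$, we have $\mathcal M=\mathcal M(P)\le C$ and*

$$\lim_{m\to\infty}m^{s/d}d_m(P)=c_{d,k}\,\mathcal M,\qquad c_{d,k}^2=\frac{(k!)^2}{2\pi s}\big(d(2\pi)^d\big)^{-2s/d}.\tag{1}$$

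*Moreover,*

$$c\,\mathcal M\le\liminf_{m\to\infty}m^\gamma e_m(P)\le\limsup_{m\to\infty}m^\gamma e_m(P)\le C\,\mathcal M\sqrt{\log(2+1/\mathcal M)},\tag{2}$$

*where the right side is read as $0$ when $\mathcal M=0$.*

Appendix A contains the proof. The functional arises from an allocation problem. Near $x$ and in direction $\omega$, keep all frequencies up to $\Lambda a(x,\omega)$. Up to constants, this uses $\Lambda^d\iint a^d$ features and leaves neuron $\theta$ with squared error

$$\Lambda^{-2s}\int_{H_\theta}\rho(x)\,a(x,w)^{-2s}.$$

Each pair $(x,\omega)$ belongs to exactly one hyperplane, so the problem separates over $\theta$. Hölder's inequality gives the optimum

$$a(x,\omega)=\rho(x)^{\tau/d}\,G(\omega,-\omega\cdot x)^{1/(2s)}.$$

**Remark 4 (The hardest neurons).** The matching lower bound draws neurons from a density proportional to $G^q$. It holds for all subspaces, whether or not they are built from local frequencies.

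## 4 READING THE CONSTANT OFF THE DATA

### 4.1 The hardest distribution in a ball

**Example 5 (ReLU in three dimensions).** For $d=3$ and $k=1$ we have $\tau=\frac12$, $q=2$ and $\gamma=1$. The identity $\int_{S^2}\delta(w\cdot z)\,dw=2\pi/|z|$ turns $\mathcal M^2$ into a Coulomb energy:

$$\mathcal M(P)^2=2\pi\iint\frac{\sqrt{\rho(x)\rho(y)}}{|x-y|}\,dx\,dy .$$

On $\mathbb B$, the kernel $|x-y|^{-1}$ has the eigenfunction $\sin(\pi|x|/2)/|x|$, with eigenvalue $16/\pi$. The kernel and this eigenfunction are positive, so the eigenvalue is the largest and is simple. Hence $\mathcal M^2\le32$, and every $P$ satisfies

$$\lim_{m\to\infty}\sqrt m\,d_m(P)\le\frac2{3\pi^2},\qquad\text{with equality exactly for }\ \rho(x)=\frac{\sin^2(\pi|x|/2)}{2\pi|x|^2}.$$

### 4.2 Low-dimensional data with noise

Call $P$ *$r$-regular* if $P(B(x,t))\asymp t^r$ for $x$ in its support and $0<t\le1$. Suppose the support lies in $\frac12\mathbb B$. Let $P_\sigma$ be the law of $X+\sigma Z$, where $Z$ is uniform on $\mathbb B$ and independent of $X\sim P$. Define the $q$th margin moment of the *clean* data,

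$$J(\sigma)=\int\left(\frac{P(|\theta^\top\widetilde X|\le\sigma)}\sigma\right)^qd\theta .$$

In the rest of this section $\sigma$ is small, and constants may also depend on $P$.

**Proposition 6 (The cost of noise).** *Let $P$ be $r$-regular.*

*(i) $\mathcal M(P_\sigma)\asymp\sigma^{s(1-r/d)}J(\sigma)^{s/d}$.*

*(ii) If $r$ is an integer with $1\le r<d$, then*

$$\sigma^{s(1-r/d)}\lesssim\mathcal M(P_\sigma)\lesssim\max\{\sigma^{s(1-r/d)},\sigma^k\}\,\log^{rs/d}(1/\sigma).$$

*The uniform distribution on a flat $r$-dimensional disc attains the upper bound up to the logarithm.*

The lower end is the volume prediction: $m$ balls of radius $h=(\sigma^{d-r}/m)^{1/d}$ cover the noisy support, and one expects $d_m\asymp h^s$. By (ii), this prediction holds up to logarithms for all $r$-regular data if and only if $d\le(2k+1)r$.

Part (i) also shows what a stratified margin law controls. In the notation of Anonymous (2026), suppose $\alpha_1=1$ and $q\max\{\kappa',1-\alpha_0\}<\nu$. Summing over dyadic distances to the bad set gives $J\lesssim1$, so the volume prediction is correct. This covers the planar curves considered there.

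### 4.3 Data near a curve

**Theorem 7 (The dominant order of contact).** *Let $\Gamma:[0,1]\to\frac12\mathbb B$ be a $C^d$ curve with $\Gamma',\dots,\Gamma^{(d)}$ everywhere linearly independent. Let $P$ be the image of Lebesgue measure under $\Gamma$, and let $j$ be the least positive integer with $j(j+1)\ge d/s$. Then*

$$\mathcal M(P_\sigma)\asymp\sigma^{\,k+\frac1{2j}+\frac{s(j-3)}{2d}},$$

*with an extra factor $\log^{s/d}(1/\sigma)$ when $j(j+1)=d/s$.*

Appendix B proves both results. Outside the equality case, $J(\sigma)$ is dominated by neurons whose $\sigma$-slab has mass of order $\sigma^{1/j}$. These have contact of order $j$ with the curve.

For $d<2k+1$ the dominant neurons are transversal. For $d>2k+1$ they are tangent, and $j\sim\sqrt{d/s}$ as $d$ grows. The worst margin exponent, $1/d$, never decides the answer.

| $d$ | contact order $j$ | volume prediction | nondegenerate curve | segment |
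|---|---|---|---|---|
| 2 | 1 | $3/4$ | $3/4$ | $3/4$ |
| 4 | 2 | $9/8$ | $17/16$ | $1$ |
| 12 | 3 | $11/8$ | $7/6$ | $1$ |
| $\to\infty$ | $\sim\sqrt{2d/3}$ | $\to3/2$ | $\to1$ | $1$ |

Table 2: The exponent of $\sigma$ in $\mathcal M(P_\sigma)$ for ReLU. A smaller exponent means a larger class.

## 5 LEARNING RATES AND SHARPNESS

**Corollary 8 (When the classical rate is attained).** *If $P$ is singular, then $e_m(P)=o(m^{-\gamma})$. Otherwise $e_m(P)\asymp m^{-\gamma}$, with constants depending on $P$.*

This is immediate from (2). Open Problem 18 of Anonymous (2026) asks when the stratified bound $m^{-1/2-\gamma^\star}$ is sharp. For ReLU^k features, $\gamma^\star\le s/d$ always holds. So on the full parameter set, the bound is sharp if and only if $\gamma^\star=s/d$ and $P$ is not singular. It is sharp for the unbounded density in Example 14 of that paper, and not for the curve in its Example 11.

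**Corollary 9 (Minimax risk).** *Let $\mathsf r_n$ be the minimax squared $L^2(P)$ risk over $\mathcal F$, given $n$ samples with design $P$ and standard Gaussian noise. Put $\beta=(d+2s)/(2d+2s)$. If $P$ is singular, then $n^\beta\mathsf r_n\to0$. Otherwise the lower and upper limits of $n^\beta\mathsf r_n$ both lie within a factor $C\log(2+1/\mathcal M)$ of $\mathcal M^{d/(d+s)}$.*

The proof is in Appendix C. The powers of $\sigma$ in Theorem 7 therefore also govern the risk of the best nonlinear estimator.

## 6 DISCUSSION, LIMITATIONS, AND OPEN PROBLEMS

**Scope.** The constant is exact for widths. For entropy and risk it is determined only up to the stated factors. All results let $m$ or $n$ tend to infinity with $P$ fixed, and in Section 4 this limit precedes $\sigma\to0$. For singular $P$ we show that the classical order is not attained, but we do not determine the true order.

**Open problem 10 (The entropy constant).** Does $m^\gamma e_m(P)$ converge? Is the logarithm in (2) needed?

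**Open problem 11 (Extremal data).** Which distributions on $\mathbb B$ maximise $\mathcal M$ for general $d$ and $k$?

## A PROOF OF THEOREM 3

### A.1 Five standard facts

**(F1)** (Haussler, 1995; Matoušek, 1999, Lemma 5.14.) For any probability measure $\nu$ on $\mathbb R^d$ and $0<\varepsilon\le1$, an $\varepsilon$-separated family of half-space indicators in $L^2(\nu)$ has at most $C\varepsilon^{-2d}$ members. The exponent comes from the shatter function $O(n^d)$.

**(F2)** (Carl, 1997.) If $A$ consists of $N$ vectors of norm at most $R$ in a Hilbert space, then $e_n(\mathrm{aco}\,A)\le CR\sqrt{\log(2+N/n)/n}$.

**(F3)** (Li & Siegel, 2024, Corollary 2.1.) A compact subset $A$ of a Hilbert space satisfies $d_m(A)\le C\sqrt m\,e_m(\overline{\mathrm{aco}}\,A)$.

**(F4)** (Oberlin & Stein, 1982.) $\|\mathcal Rf\|_{d+1}\le C\|f\|_{(d+1)/d}$.

**(F5)** (Birman & Solomyak, 1977; see also Ponge, 2023.) Let $T\ge0$ be a classical pseudodifferential operator of order $-\alpha<0$ on $\mathbb R^d$, with compactly supported kernel and principal symbol $p$. Its eigenvalues, in decreasing order, satisfy

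$$\lim_{i\to\infty}i^{\alpha/d}\lambda_i=\left(\frac1{d(2\pi)^d}\int_{\mathbb R^d}\int_{S^{d-1}}p(x,\omega)^{d/\alpha}\,d\omega\,dx\right)^{\alpha/d}.$$

Ellipticity is not required.

We also use the following form of Fubini's theorem:

$$\iint f(x)\,g(\omega,-\omega\cdot x)\,d\omega\,dx=\int g\,\mathcal Rf\,d\theta.\tag{3}$$

### A.2 Reduction to smooth densities

Write $\Pi_V^\perp$ for the projection onto the orthogonal complement of $V$.

**Lemma 12.** *Let a probability measure $\nu$ on $\mathbb B$ be carried by $n$ balls of radius $h$. There is a subspace $V\subset L^2(\nu)$ with $\dim V\le Cn$ such that*

$$N(\varepsilon h^k,\Pi_V^\perp\mathbb D)\le C\varepsilon^{-2d},\qquad0<\varepsilon\le1 .$$

*Proof.* Let $z=z(x)$ be a nearest centre. Let $V$ consist of the functions that are polynomials of degree less than $k$ on each level set of $z$. Put $\mathbf 1_\theta=\mathbf 1\{\theta^\top\widetilde x>0\}$. Taylor's formula gives $\phi_\theta-g_\theta\in V$, where

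$$g_\theta(x)=k\,(w\cdot(x-z))^k\int_0^1(1-t)^{k-1}\,\mathbf 1_\theta(z+t(x-z))\,dt .$$

Let $\nu'$ be the average of the uniform distribution on $3\mathbb B$ and the law of $z(X)+U(X-z(X))$. Here $X\sim\nu$, and $U$ is independent and uniform on $[0,1]$.

The vector $\int_{3\mathbb B}x\,\mathbf 1_\theta(x)\,dx$ is a positive multiple of $w$, with coefficient bounded below for $|b|\le2$. Hence $|w-w'|\le C\|\mathbf 1_\theta-\mathbf 1_{\theta'}\|_{L^2(\nu')}$. With $|x-z|\le h$ and Jensen's inequality, this gives

$$\|g_\theta-g_{\theta'}\|_{L^2(\nu)}\le Ch^k\|\mathbf 1_\theta-\mathbf 1_{\theta'}\|_{L^2(\nu')}.$$

Now apply (F1) to a maximal separated family. □

Extend $d_m$ and $\mathcal M$ to finite measures $\nu$ on $\mathbb B$. Let $\overline W(\nu)$ and $\underline W(\nu)$ be the upper and lower limits of $m^{s/d}d_m(\nu)$.

**Lemma 13.** *The functionals $\overline W$, $\underline W$ and $\mathcal M$ are bounded by $C\nu(\mathbb B)^{1/2}$, are continuous in total variation, and depend only on the absolutely continuous part of $\nu$.*

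*Proof.* Normalise $\nu$, take $\varepsilon=n^{-1/(2d)}$ in Lemma 12, and add the net points to $V$. This gives

$$d_{Cn}(\nu)\le C\,\nu(\mathbb B)^{1/2}\,h^k\,n^{-1/(2d)}.$$

We can always take $h\le Cn^{-1/d}$, so $\overline W(\nu)^2\le C\nu(\mathbb B)$.

If $\nu$ is carried by a compact null set, the volume of that set's $h$-neighbourhood tends to zero with $h$. We can then take $h=o(n^{-1/d})$. Since $k\ge1$, it follows that $\overline W(\nu)=0$.

Widths do not change when the ambient Hilbert space is enlarged. The diagonal isometry $L^2(\nu+\nu')\to L^2(\nu)\oplus L^2(\nu')$ therefore gives

$$d_{m+n}(\nu+\nu')^2\le d_m(\nu)^2+d_n(\nu')^2.$$

Widths also increase with the measure. So for $W\in\{\overline W,\underline W\}$ and $0<\delta<1$,

$$W(\nu)^2\le W(\nu+\nu')^2\le(1-\delta)^{-2s/d}\,W(\nu)^2+\delta^{-2s/d}\,\overline W(\nu')^2.\tag{4}$$

Comparing two measures with their minimum through (4) proves continuity. By inner regularity and continuity, $\overline W$ vanishes on every singular measure. Letting $\delta\downarrow0$ in (4) then removes the singular part.

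For $\mathcal M$, note that $q\le d+1$ and $1/\tau\ge(d+1)/d$. By (F4) and Hölder's inequality, $\|\mathcal Rf\|_q\le C\|f\|_{1/\tau}$ for $f$ supported in $\mathbb B$. The claims follow because $\|\rho_1^\tau-\rho_2^\tau\|_{1/\tau}\le\|\rho_1-\rho_2\|_1^\tau$ and $\tau\gamma=\frac12$. □

It thus suffices to prove (1) for nonzero densities with $\sqrt\rho\in C_c^\infty(\operatorname{int}\mathbb B)$. These are dense among nonnegative integrable functions on $\mathbb B$. Fix such a $\rho$. Then $G$ is continuous, even in $\theta$, and supported in $|b|\le1$.

### A.3 The upper bound for widths

**Lemma 14 (Local Fourier truncation).** *Let $Q$ be a cube and $\chi\in C_c^\infty(\operatorname{int}Q)$. Let $a$ be positive, continuous and even on $S^{d-1}$, and put $S=\{t\omega:0\le t\le a(\omega)\}$. Let $V_\Lambda$ be the space of real $Q$-periodic trigonometric polynomials with frequencies in $\Lambda S$. As $\Lambda\to\infty$,*

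$$\dim V_\Lambda\sim\frac{|Q|\Lambda^d}{d(2\pi)^d}\int a^d\,d\omega,$$

*and, uniformly in $\theta\in\Theta$,*

$$\Lambda^{2s}\operatorname{dist}_{L^2(Q)}(\chi\phi_\theta,V_\Lambda)^2\le\frac{(k!)^2}{2\pi s}\,a(w)^{-2s}\,\mathcal R[\chi^2](\theta)+o(1).$$

*Proof.* The first claim counts lattice points in a dilate of the symmetric Jordan measurable set $S$.

For the second, fix $0<\delta<1$. Constants below may depend on $Q,\chi,a,\delta$. Choose a Schwartz function $\eta$ on $\mathbb R$ such that $\widehat\eta$ is even, takes values in $[0,1]$, equals $1$ on $[-1+\delta,1-\delta]$, and vanishes outside $[-1,1]$. Write

$$u_+^k=\psi_0(u)+\psi(u),\qquad\psi_0=\eta*u_+^k.$$

Convolution with $\eta$ reproduces polynomials, so $\psi$ decays rapidly in both directions. Differentiating $k+1$ times gives $|\widehat\psi(t)|=k!\,(1-\widehat\eta(t))\,|t|^{-k-1}$. Hence

$$\|\psi\|_2^2\le\frac{(k!)^2}{2\pi s}(1-\delta)^{-2s}.$$

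Put $L=(1-\delta)\Lambda a(w)$. By homogeneity $\phi_\theta=f_0+f_1$, where $f_0=L^{-k}\psi_0(L\theta^\top\widetilde x)$ and $f_1=L^{-k}\psi(L\theta^\top\widetilde x)$.

*High frequencies.* The function $\mathcal R[\chi^2]$ is uniformly Lipschitz in $b$, so

$$\|\chi f_1\|_2^2=L^{-2s}\int\psi(v)^2\,\mathcal R[\chi^2](w,b-v/L)\,dv=L^{-2s}\Big(\|\psi\|_2^2\,\mathcal R[\chi^2](\theta)+O(1/L)\Big).$$

*Low frequencies.* For $L\ge1$ we have $|f_0(x)|\le C(1+|x|)^k$. The Fourier support of $f_0$ lies in the segment $[-L,L]w\subset(1-\delta)\Lambda S$. The set $(1-\delta)S$ is compact and lies in the interior of $S$. So any $\xi\notin\Lambda S$ has distance $\Delta\ge c|\xi|$ from this segment.

Use a smooth frequency cutoff to write $\chi=\chi_1+\chi_2$, where $\widehat{\chi_1}$ is supported in $B(0,\Delta/2)$ and each Schwartz seminorm of $\chi_2$ is $O(\Delta^{-N})$ for every $N$. Then $\widehat{\chi_1f_0}(\xi)=0$, and

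$$|\widehat{\chi f_0}(\xi)|\le\|\chi_2f_0\|_1\le C_N|\xi|^{-N}.$$

By Parseval's identity on $Q$, $\operatorname{dist}(\chi f_0,V_\Lambda)$ decays faster than every power of $\Lambda$, uniformly in $\theta$.

Together these estimates prove the claim with an extra factor $(1-\delta)^{-4s}$. Let $\delta\downarrow0$. □

*Allocation.* For $\varepsilon>0$ put

$$a(x,\omega)=(\rho(x)+\varepsilon)^{\tau/d}\,\big(G(\omega,-\omega\cdot x)+\varepsilon\big)^{1/(2s)}.$$

On $H_\theta$ we have $-w\cdot x=b$. Since $1-2s\tau/d=\tau$,

$$\int_{H_\theta}\rho(x)\,a(x,w)^{-2s}\le\frac{G(\theta)}{G(\theta)+\varepsilon}\le1.\tag{5}$$

Tile $[-1,1]^d$ by small cubes $Q$, and put $a_Q(\omega)=\max_{x\in Q}a(x,\omega)$. Choose $\chi_Q\in C_c^\infty(\operatorname{int}Q)$ with $\chi_Q^2\le\rho$, and let $\widetilde\rho=\sum_Q\chi_Q^2$. With a fine tiling and suitable cutoffs,

$$\|\rho-\widetilde\rho\|_1\le\varepsilon,\qquad I:=\sum_Q|Q|\int a_Q^d\,d\omega\le\int_{[-1,1]^d}\int a^d\,d\omega\,dx+\varepsilon.$$

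The map $f\mapsto(\chi_Qf)_Q$ embeds $L^2(\widetilde\rho)$ isometrically in $\bigoplus_QL^2(Q)$. Apply Lemma 14 on each cube. The resulting space has dimension asymptotic to $I\Lambda^d/(d(2\pi)^d)$. By (5), it approximates every neuron with squared error at most $\big(\frac{(k!)^2}{2\pi s}+o(1)\big)\Lambda^{-2s}$. Hence

$$\overline W(\widetilde\rho)\le c_{d,k}\,I^{s/d}.$$

As $\varepsilon\downarrow0$, identity (3) shows that the bound on $I$ tends to $\int G^{q-1}\mathcal R[\rho^\tau]=\|G\|_q^q$. Lemma 13 and $qs/d=\gamma$ now give $\overline W(\rho)\le c_{d,k}\mathcal M(\rho)$.

### A.4 The lower bound for widths

Let $\mu$ be a smooth, even probability density on $S^{d-1}\times\mathbb R$, supported in $\Theta$. Put

$$K(x,y)=\int\phi_\theta(x)\phi_\theta(y)\,\mu(\theta)\,d\theta.$$

Let $T\ge0$ be the operator on $L^2(\mathbb R^d)$ with kernel $\sqrt{\rho(x)}K(x,y)\sqrt{\rho(y)}$. For any $m$-dimensional subspace $V$, the $\mu$-average of $\operatorname{dist}(\sqrt\rho\,\phi_\theta,V)^2$ equals $\operatorname{tr}(\Pi_V^\perp T)$. Therefore

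$$d_m(\rho)^2\ge\sum_{i>m}\lambda_i(T).\tag{6}$$

*The symbol.* Write $K(x,y)=\int F_w(w\cdot x,w\cdot y)\,dw$, where

$$F_w(u,v)=\int_{-\min(u,v)}^\infty\mu(w,b)\,(u+b)^k(v+b)^k\,db .$$

The integrals with lower limits $-u$ and $-v$ are both smooth in $(w,u,v)$. Substituting $b=-v-t(u-v)$ in their difference gives

$$F_w(u,v)=\text{smooth}+\tfrac{(-1)^{k+1}}2\,|u-v|^{2k+1}A_w(u,v),$$

$$A_w(u,v)=\int_0^1\mu\big(w,-v-t(u-v)\big)\,t^k(1-t)^k\,dt .$$

The amplitude $A$ is smooth, and $A_w(u,u)=\frac{(k!)^2}{(2k+1)!}\mu(w,-u)$.

Let $\zeta$ be smooth and even, zero near $0$, and equal to $1$ outside $[-1,1]$. The $(2k+2)$nd derivative of $|z|^{2k+1}$ is $2(2k+1)!\,\delta_0$. Hence

$$\tfrac{(-1)^{k+1}}2|z|^{2k+1}=\text{smooth}+\frac{(2k+1)!}{2\pi}\int_{\mathbb R}e^{itz}\,\zeta(t)\,t^{-2k-2}\,dt .$$

Integrate over $w$ and set $\xi=tw$. The two signs of $t$ contribute equally because $\mu$ is even. With $\omega=\xi/|\xi|$,

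$$K(x,y)=\text{smooth}+\frac{(2k+1)!}\pi\int e^{i\xi\cdot(x-y)}A_\omega(\omega\cdot x,\omega\cdot y)\,\zeta(|\xi|)\,|\xi|^{-d-2s}\,d\xi .$$

So $T$ is a classical pseudodifferential operator of order $-(d+2s)$, with principal symbol

$$p(x,\xi)=\frac{(2\pi)^d(k!)^2}\pi\,\rho(x)\,\mu(\omega,-\omega\cdot x)\,|\xi|^{-d-2s}.$$

*The eigenvalues.* By (F5) and (3),

$$\lim_{i\to\infty}i^{2\gamma}\lambda_i=\frac{(2\pi)^d(k!)^2}\pi\left(\frac{\int\mu^\tau G\,d\theta}{d(2\pi)^d}\right)^{2\gamma}.$$

Since $\sum_{i>m}i^{-2\gamma}\sim\frac d{2s}m^{-2s/d}$, inequality (6) yields

$$\underline W(\rho)\ge c_{d,k}\Big(\int\mu^\tau G\,d\theta\Big)^\gamma.$$

Let $\mu\to G^q/\|G\|_q^q$ in $L^1$. Then $\mu^\tau$ converges in $L^{1/\tau}$, the dual of $L^q$, and $\int\mu^\tau G\to\|G\|_q$. This completes the proof of (1).

### A.5 From widths to entropy

The lower bound in (2) follows from (1) and (F3). The upper bound uses a standard chaining estimate, with its dependence on the size of the net made explicit.

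**Lemma 15.** *Suppose $A$ lies in the centred ball of radius $R$ of a Hilbert space, and $N(\varepsilon R,A)\le L\varepsilon^{-2d}$ for $0<\varepsilon\le1$. Then*

$$e_{3n}(\overline{\mathrm{aco}}\,A)\le CR\sqrt{\log(2+L/n)/n}.$$

*Proof.* For $i\ge0$, take a $2^{1-i}R$-net in $A$ with at most $L2^{2di}$ points. Let $A_0$ be the first net. For $i\ge1$, let $A_i$ consist of the differences between each point of net $i$ and a nearest point of net $i-1$.

The vectors in $A_i$ have norm at most $CR2^{-i}$, and $\overline{\mathrm{aco}}\,A$ lies in the closure of $\sum_i\mathrm{aco}\,A_i$. With $n_i=\lceil n2^{-i}\rceil$, fact (F2) gives

$$e_{n_i}(\mathrm{aco}\,A_i)\le CR\,2^{-i/2}\sqrt{\frac{\log(2+L/n)+i}n}.$$

Adding the covers uses $\sum_i(n_i-1)\le2n$ bits, and the radii sum to the stated bound. □

Return to an arbitrary $P$, and fix $M>c_{d,k}\mathcal M(P)$. For all $i\ge i_0$ and $n=2^i$, formula (1) supplies an $n$-dimensional space that approximates $\mathbb D$ within $R=Mn^{-s/d}$. Add to it the space of Lemma 12 with $h=Cn^{-1/d}$, and all spaces from earlier levels. This gives nested spaces $V_i$ of dimension at most $C2^i$, with projections $\Pi_i$.

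Since $(h^k/R)^{2d}\le CnM^{-2d}$, Lemma 15 applies to $\Pi_i^\perp\mathbb D$ with $L=C(1+nM^{-2d})$. Thus

$$e_{3\cdot2^i}(\Pi_i^\perp\mathcal F)<\varepsilon_i:=CM\sqrt{\log(2+1/M)}\;2^{-i\gamma}.$$

For large $l$, decompose

$$\mathcal F\subset\Pi_{i_0}\mathcal F+\sum_{i_0\le i<l}(\Pi_{i+1}-\Pi_i)\mathcal F+\Pi_l^\perp\mathcal F .$$

- The first set is bounded and has fixed dimension. Covering it at radius $\varepsilon_l$ costs $O(l)=o(2^l)$ bits.
- The $i$th middle set is a projection of $\Pi_i^\perp\mathcal F$ onto a space of dimension at most $C2^i$. It is covered at radius $\varepsilon_i$ with $3\cdot2^i$ bits. By volume comparison, refining to radius $2^{i-l}\varepsilon_l$ costs a further $C2^i(l-i)$ bits.
- The last set is covered at radius $\varepsilon_l$ with $3\cdot2^l$ bits.

The total cost is at most $C2^l$ bits, and the total radius is at most $3\varepsilon_l$. Hence

$$\limsup_{m\to\infty}m^\gamma e_m\le CM\sqrt{\log(2+1/M)}.$$

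Letting $M\downarrow c_{d,k}\mathcal M(P)$ proves (2). □

## B NOISY DATA: PROOFS

### B.1 Proof of Proposition 6

Write $g_\sigma(\theta)=\sigma^{-1}P(|\theta^\top\widetilde X|\le\sigma)$, so that $J(\sigma)=\|g_\sigma\|_q^q$. A slab is the union of two translates of a slab half as wide. Hence $\|g_{2\sigma}\|_q\asymp\|g_\sigma\|_q$.

*(i)* The density of $P_\sigma$ is

$$\rho_\sigma(x)=\frac{P(B(x,\sigma))}{|\sigma\mathbb B|}\lesssim\sigma^{r-d}.$$

Wherever $\rho_\sigma>0$, regularity gives $\rho_{2\sigma}\gtrsim\sigma^{r-d}$. Since $\tau=1-1/q$,

$$\sigma^{(d-r)/q}\rho_\sigma\lesssim\rho_\sigma^\tau\lesssim\sigma^{(d-r)/q}\rho_{2\sigma}.$$

Computing the sections of a ball gives $g_{\sigma/2}\lesssim\mathcal R\rho_\sigma\lesssim g_\sigma$. Now take $L^q$ norms and raise them to the power $\gamma$.

*(ii)* The function $g_\sigma$ is supported in $\Theta$ and has integral $2|S^{d-1}|$. Hölder's inequality gives $J\gtrsim1$.

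For the upper bound, draw independent $X_0,\dots,X_r$ from $P$. Let $h_i$ be the distance from $X_i$ to the affine span of its predecessors. Then

$$\big|\{\theta:|\theta^\top\widetilde X_i|\le\sigma\text{ for }0\le i\le r\}\big|\lesssim\sigma\prod_{i=1}^r\min\{1,\sigma/h_i\}.$$

Indeed, $b$ is confined to an interval of length $2\sigma$, and $|w\cdot(X_i-X_0)|\le2\sigma$ for each $i$. These constraints on $w$ define a star-shaped set. Its surface measure on the sphere is therefore at most $d$ times its volume in $\mathbb B$. Integrating in Gram–Schmidt coordinates bounds that volume by a constant times the product.

The $t$-neighbourhood of a flat of dimension at most $r-1$ has mass $O(t^{1-r}t^r)=O(t)$. So each factor has conditional expectation $O(\sigma\log(1/\sigma))$, given the earlier points. Taking expectations yields

$$\int g_\sigma^{r+1}\,d\theta\lesssim\log^r(1/\sigma).$$

Use Hölder's inequality if $q\le r+1$, and the bound $g_\sigma\le1/\sigma$ otherwise. This gives

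$$J\lesssim\max\{1,\sigma^{r+1-q}\}\log^r(1/\sigma).$$

The claim follows from (i), because $s(1-r/d)+(r+1-q)s/d=k$.

For a flat disc, the parameters whose slab contains the whole disc have measure at least $c\sigma^{r+1}$. Thus $J\gtrsim\max\{1,\sigma^{r+1-q}\}$. □

### B.2 Proof of Theorem 7

The curve is a finite union of bi-Lipschitz arcs, so $P$ is $1$-regular. Put

$$u(t)=w\cdot\Gamma(t)+b,\qquad E_\sigma=\{t\in[0,1]:|u(t)|\le\sigma\},\qquad\ell(w,t)=\min_{1\le i\le d}\left(\frac\sigma{|u^{(i)}(t)|}\right)^{1/i}.$$

Compactness gives $\max_{1\le i\le d}|u^{(i)}(t)|\asymp1$, uniformly in $w$ and $t$. In particular $\ell\lesssim\sigma^{1/d}$. We claim that

$$\int_{E_{\sigma/2}}\ell^{q-1}\,dt\lesssim|E_\sigma|^q\lesssim\int_{E_\sigma}\ell^{q-1}\,dt.\tag{7}$$

*The left inequality.* Let $t\in E_{\sigma/2}$ and $|h|\le c\,\ell(w,t)$, with $t+h\in[0,1]$. For small $c$, Taylor's formula gives

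$$|u(t+h)-u(t)|\le\sigma\sum_{i=1}^{d-1}(|h|/\ell)^i+C|h|^d\le\sigma/2 .$$

Hence $\ell(w,t)\lesssim|E_\sigma|$ on $E_{\sigma/2}$, which proves the inequality.

*The right inequality.* By uniform continuity, $[0,1]$ splits into boundedly many intervals, on each of which some $|u^{(i)}|$ with $1\le i\le d$ stays above a fixed positive constant. Rolle's theorem then shows that $E_\sigma$ has boundedly many components. Taking an $i$th finite difference on each piece shows that every component $I$ has length $O(\sigma^{1/d})$.

The interpolation inequality for derivatives now gives, for $1\le i\le d$,

$$\sup_I|u^{(i)}|\lesssim|I|^{-i}\sup_I|u|+|I|^{d-i}\sup_I|u^{(d)}|\lesssim\sigma|I|^{-i}.$$

So $\ell\gtrsim|I|$ on $I$, and $|E_\sigma|^q\lesssim\sum_I|I|^q\lesssim\int_{E_\sigma}\ell^{q-1}$.

*Averaging.* The function $\ell$ does not depend on $b$. Integrating (7) first in $b$ gives

$$J(\sigma)\asymp\int_0^1\int_{S^{d-1}}(\ell/\sigma)^{q-1}\,dw\,dt .$$

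The condition $\ell(w,t)\ge y$ means that $|w\cdot\Gamma^{(i)}(t)|\le\sigma y^{-i}$ for all $i\le d$. By the volume comparison used in B.1, such $w$ have measure at most

$$C\prod_{i=1}^{d-1}\min\{1,\sigma y^{-i}\}.$$

For $y\le c\sigma^{1/d}$ the reverse bound also holds. In that range the constraint with $i=d$ is automatic. Moreover, $w\mapsto(w\cdot\Gamma^{(i)}(t))_{i<d}$ is uniformly Lipschitz and maps the sphere onto a set containing a fixed ball around $0$.

By the layer-cake formula,

$$J(\sigma)\asymp\int_0^{\sigma^{1/d}}(y/\sigma)^{d/(2s)}\prod_{i=1}^{d-1}\min\{1,\sigma y^{-i}\}\,\frac{dy}y .$$

Here we used that changing the upper limit by a constant factor changes the integral by at most a constant factor.

On $[\sigma^{1/i},\sigma^{1/(i+1)}]$, with $\sigma^{1/0}=0$, the function integrated against $dy/y$ is a multiple of

$$y^{\,d/(2s)-i(i+1)/2}.$$

This exponent is positive for $i<j$ and negative for $i>j$. For $i=j$ it is negative unless $j(j+1)=d/s$, when it is zero. Also $j\le d-1$. The integral is therefore comparable to the value of that function at $y=\sigma^{1/j}$:

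$$J(\sigma)\asymp\sigma^{\frac{j-1}2-\frac d{2s}\left(1-\frac1j\right)},$$

with an extra factor $\log(1/\sigma)$ in the equality case. Substituting into Proposition 6(i) with $r=1$ finishes the proof. □

## C ENTROPY TO MINIMAX RISK

For a uniformly bounded class and standard Gaussian noise, the bounds of Yang & Barron (1999) can be written as follows:

- For every $m$, $\mathsf r_n\le C(e_m^2+m/n)$.
- If $ne_m^2\le m$, then $\mathsf r_n\ge c\,e_{Cm}^2$.

The second is Fano's inequality, with the mutual information bounded by $m\log2+ne_m^2/2$.

Fix $U>\limsup m^\gamma e_m$, and take $m=\lceil(nU^2)^{1/(2\gamma+1)}\rceil$. For large $n$ we have $ne_m^2\le m$, and

$$m/n\sim U^{d/(d+s)}n^{-\beta}.$$

The two bounds and (2) give

$$c\,(\mathcal M/U)^2\,U^{d/(d+s)}\le\liminf_{n\to\infty}n^\beta\mathsf r_n\le\limsup_{n\to\infty}n^\beta\mathsf r_n\le C\,U^{d/(d+s)}.$$

If $P$ is singular, let $U\downarrow0$. Otherwise take $U=C\mathcal M\sqrt{\log(2+1/\mathcal M)}$ with $C$ large. This proves Corollary 9. □
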